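# The price of ignorance for asymmetric sources: How tight is the fixed-delay bound near the conditional entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Sahai gave an upper bound on the fixed-delay error exponent of lossless source coding with side-information only at the decoder. It is tight at low rates for symmetric sources, and they left the asymmetric case open. This paper measures the slack in their bound at rates $H(X|Y)+\delta$, as $\delta\downarrow0$, for every dependent pair $(X,Y)$ with finite alphabets and strictly positive probabilities.

The slack is zero exactly when a certain variance vanishes. If $\mathbb E[-\ln p(X|Y)\mid X]$ is not constant, there are two cases. When all source letters induce different distributions on $Y$, the slack is of order $\delta^3$, up to one logarithmic factor. When two letters induce the same distribution, it is $\exp\{-(K+o(1))/\delta\}$ for an explicit constant $K>0$. The bound is then correct to all orders in $\delta$ without being exact.

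The same code and converse give the exact exponent for partly encrypted records, in the limit of a long unencrypted part and up to a critical rate. There the Chang–Sahai bound is loose by a constant factor.

## I. Introduction

Slepian and Wolf [1] showed that an encoder loses no rate by being ignorant of the decoder's side-information. For fixed-length block codes near the conditional entropy, it loses no error exponent either [2]. Chang and Sahai [3] found that this changes when symbols arrive in real time and each has a deadline. An informed encoder attains an exponent that is generically linear in the excess rate $\delta=R-H(X|Y)$. For an ignorant encoder, they adapted the feed-forward argument of Pinsker [4] and Sahai [5] to obtain an upper bound that is generically quadratic. For symmetric sources, such as data encrypted with a one-time pad [6], sequential random binning [7] meets this bound at low rates. The gap for asymmetric sources is posed as an open problem in [3].

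With an asymmetric source the encoder is only partly ignorant. It can see that some stretches of the source will be harder to decode than others, and it can spend more bits on them. Chen, He, Jagmohan and Lastras-Montaño [8] and Weinberger and Merhav [9] quantified this gain for variable-rate block codes. On a fixed-rate link, however, the extra bits delay later symbols. Subsequent work on the streaming problem treats sequential decoding [10] and moderate deviations [11], and [11] notes that the gap between the exponents remains. To our knowledge, [3] and [7] are still the best published bounds. Generically they differ already in the coefficient of $\delta^2$.

This paper improves both bounds. For strictly positive sources and small $\delta$, it identifies when the upper bound of [3] is exact and how far it can be lowered otherwise. The answer depends on whether the source has *twins*, meaning distinct letters that induce the same distribution on the side-information.

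The reason is as follows. An encoder that falls behind must postpone something. The side-information says nothing about which of two twins occurred, so that choice can wait until its deadline without harm. Postponing anything else leaves recent side-information unable to check older symbols, and this costs reliability.

The code therefore keeps two queues, and sends fewer parity bits as its backlog grows. It combines sequential binning [7], source-dependent rates [8], [9] and buffering [3], [12]. Controlling a compression rate by buffer occupancy appears for lossy coding in [13].

The converse starts from the feed-forward decoder of [3]–[5] and adds two ingredients. The atypical behavior varies in time, so that a backlog is built slowly and cheaply. The change of measure is also applied only to the variables that determine an error. This lowers its cost by a definite amount for each recent symbol whose twin class the decoder would guess wrongly.

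Section II states the main result. Section III applies the methods to partly encrypted data. Section IV constructs the codes, Section V proves the converse, and Section VI lists what remains open. The lemmas are proved in the appendices.

## II. Notation, setup and main results

Logarithms are natural and rates are in nats. The pairs $(X_i,Y_i)$ are iid with law $p(x)W(y|x)$ on a finite set $\mathcal X\times\mathcal Y$. **Throughout, all these probabilities are positive, and $X$ and $Y$ are dependent.** We write $H(q,V)$ for the conditional entropy of $X$ given $Y$ under $q(x)V(y|x)$, and $D(V\|W|q)$ for conditional divergence.

**Definition 1.** In a rate $R$, delay $\Delta$ code, the encoder has by time $n$ emitted a string $\mathbf b_n$ of $\lfloor nR/\ln2\rfloor$ bits, which is a function of $X_1^n$. The decoder estimates $X_j$ from $\mathbf b_{j+\Delta}$ and $Y_1^{j+\Delta}$. The exponent $E_{si}(R)$ is the supremum of all $E$ such that, for every large $\Delta$, some code has $\sup_j\Pr(\hat X_j\ne X_j)\le e^{-\Delta E}$.

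As in [3], codes are deterministic and may depend on $\Delta$.

**Definition 2.** Distinct letters $x,x'$ are *twins* if $W(\cdot|x)=W(\cdot|x')$. The *twin class* $T$ of $X$ consists of $X$ and its twins.

Thus $T$ is the minimal sufficient statistic of $X$ for $Y$, and $H(X|T)>0$ exactly when there are twins.

### A. Review of the known bounds

Theorem 3 of [3] states that $E_{si}(R)\le E^u(R)$, where, after its two cases are merged,

$$E^u(R)=\inf_{\substack{\alpha>0,\ q,\ V:\\ H(q,V)>(1+\alpha)R}}\left\{\frac{D(q\|p)}{\alpha}+\frac{D(V\|W|q)}{\max(1,\alpha)}\right\}.\tag{1}$$

Put $\imath=-\ln p(X|Y)$. Its variance splits into a part that the encoder can see and a part that it cannot:

$$\sigma_0^2=\operatorname{Var}\mathbb E[\imath\mid X],\qquad \omega^2=\mathbb E\operatorname{Var}(\imath\mid X).$$

Dependence and positivity give $\omega^2>0$. Sequential random binning with common randomness achieves Gallager's random-coding exponent [7], which is asymptotic to $\delta^2/(2\omega^2+2\sigma_0^2)$. The following lemma evaluates (1) at low rates.

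**Lemma 1.** *For $r$ near $0$ there are positive channels $V_r$ and functions $a_r$ on $\mathcal X$, analytic in $r$, with $V_0=W$, $a_0(x)=\mathbb E[\imath\mid X=x]$ and*

$$V_r(y|x)=W(y|x)\,v_r(x|y)^{-r}e^{-ra_r(x)}.\tag{2}$$

*Here $v_r(x|y)$ is the posterior under $p(x)V_r(y|x)$. For small $\delta>0$ there is a unique small $\rho=\delta/\omega^2+O(\delta^2)$ with $H(p,V_\rho)=R$. For all $q$ and $V$,*

$$0\le \rho\,\mathbb E_qa_\rho+D(V\|W|q)-\rho H(q,V)\le\rho D(q\|p)+2D(V\|V_\rho|q).\tag{3}$$

*Moreover,*

$$E^u(R)=D(V_\rho\|W|p)=\rho\,(R-\mathbb E_pa_\rho)=\tfrac12\omega^2\rho^2+O(\rho^3).\tag{4}$$

*Proof:* See Appendix A.

At these rates $E^u$ therefore equals the variable-rate block exponent of [8]. Expanding the posterior in (2) also gives

$$V_r(y|x)^{1+r}=W(y|x)\times(\text{a function of }x)\times(\text{a function of }y).\tag{5}$$

In particular, twins have equal rows in $V_r$.

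### B. Main results

Let $g(R)=E^u(R)-E_{si}(R)$ be the slack in (1), and put

$$\sigma^2=\operatorname{Var}a_\rho(X).$$

This variance is analytic in $\rho$ and tends to $\sigma_0^2$. So either it vanishes identically, or it is at least a fixed power of $\rho$ for all small $\rho>0$.

**Theorem 1.** *Consider a strictly positive, dependent source. The following hold for all sufficiently small $\delta=R-H(X|Y)>0$.*

*(a) If $\sigma$ vanishes identically, then $g(R)=0$.*

*(b) If $\sigma$ does not vanish identically and there are no twins, then there are constants $c,c'>0$, depending only on the source, such that*

$$c\,\frac{\rho^3\sigma^2}{\ln(1/\rho)}\le g(R)\le c'\rho^3\sigma^2.$$

*(c) If $\sigma$ does not vanish identically and there are twins, then, as $\delta\downarrow0$,*

$$g(R)=\exp\left\{-(2+o(1))\,\frac{H(X|T)}{\rho\,\sigma^2}\right\}.$$

**Corollary 1.** *Suppose in addition that $\sigma_0>0$. As $\delta\downarrow0$, a source without twins has $g(R)=\delta^{3+o(1)}$, and a source with twins has*

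$$E_{si}(R)=E^u(R)-\exp\left\{-\frac1\delta\left(\frac{2\omega^2H(X|T)}{\sigma_0^2}+o(1)\right)\right\}.$$

The strictly positive symmetric sources of [3] fall under (a). A nonuniform bit observed through a binary symmetric channel falls under (b). The sources of the next section fall under (c).

## III. Application and numeric example

### A. Compressing partly encrypted records

In the setting of [3] and [6], the compressor sees only ciphertext. Suppose instead that just one field of each record is encrypted. A source symbol is then

$$X=(U_1,\dots,U_m,\ S\oplus Y).$$

The key $Y$ is uniform on a finite abelian group and is the decoder's side-information. The plaintext $S$ has law $p_S$, and the clear symbols $U_i$ have law $p_U$. Both laws are nonuniform with full support, and all these variables are independent.

Let $H_U$ and $\sigma_U^2$ be the mean and variance of $-\ln p_U(U)$, and put $\kappa_U=2H_U/\sigma_U^2$. Define

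$$E_S(s)=\min_{q:\,H(q)\ge s}D(q\|p_S),\qquad E_0(r)=(1+r)\ln\sum_e p_S(e)^{1/(1+r)},\qquad R_{cr}=E_0'(1).$$

We use the standard facts about this block exponent (see [2] and [3, Theorem 1]). On $[H(S),R_{cr}]$ it equals $\max_{0\le r\le1}\{rs-E_0(r)\}$. Its derivative increases continuously from $0$ to $1$ there, and the minimizing $q$ has full support.

**Theorem 2.** *Fix $R_0\in(H(S),R_{cr}]$ and let $R=mH_U+R_0$. Let $s_*$ be the unique point of $(H(S),R_0)$ with*

$$\int_{H(S)}^{s_*}\frac{E_S'(s)}{R_0-s}\,ds=\kappa_U.\tag{6}$$

*Then*

$$\lim_{m\to\infty}E_{si}(R)=E_S(s_*)\ <\ \min_{H(S)\le s\le R_0}\{E_S(s)+\kappa_U(R_0-s)\}=\lim_{m\to\infty}E^u(R).$$

The point $s_*$ exists because the integral diverges at $R_0$. The first limit is proved in Sections IV-D and V-C. The comparison with $E^u$ is in Appendix E.

### B. Numeric example

Let $U$ be Bernoulli$(0.01)$, let $S$ be Bernoulli$(0.1)$, and take $R_0=R_{cr}\approx0.562$. Then $\kappa_U\approx0.536$, and numerical integration of (6) gives the second row below.

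| Exponent | Limit as $m\to\infty$ |
|---|---|
| Random-binning lower bound [7] | $0$ |
| True exponent $E_{si}$ | $0.051$ |
| Upper bound $E^u$ of [3] | $0.077$ |
| Informed encoder [3], equal to $\kappa_U(R_0-H(S))$ | $0.127$ |

In this limit, ignorance multiplies the required delay by about $2.5$. The earlier bounds allowed any factor from about $1.6$ to infinity.

## IV. Achievability: a code with two queues

This section proves a lower bound on $E_{si}$ that is not restricted to low rates, and then chooses its parameters. The code is built from the following data.

- A partition of $\mathcal X$ into classes on which the row $W(\cdot|x)$ is constant. In this section $T$ is the class of $X$ in the chosen partition.
- A function $f$ on classes with $\mathbb Ef(T)=R-H(X|T)$. For $x$ in class $t$, put $F(x)=f(t)-\ln p(x|t)$, so that $\mathbb EF(X)=R$.
- A decoding metric $\mu(t,y)>0$.
- Positive, continuous, eventually constant functions $w$ and $\mathcal E$ on $[0,\infty)$, with $w$ nondecreasing and $\mathcal E$ nonincreasing.

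At backlog $z\Delta$, the parity rate is lowered by $w(z)$, and the parities still provide the exponent $\mathcal E(z)$.

**Proposition 1.** *Suppose that $\kappa,\vartheta>0$ and $\nu\in(0,1]$ satisfy the following conditions.*

*(A1) For each $z$ there are $r\in(0,1]$ and $\xi>0$ such that, for every class $t$,*

$$\ln\sum_yW(y|t)\Big(\sum_{t'}\frac{\mu(t',y)^\xi}{\mu(t,y)^\xi}\Big)^{r}\le r\,(f(t)-w(z))-\mathcal E(z).$$

*(A2) For each $z$, with $\theta=\kappa w(z)$, we have $\ln\mathbb Ee^{\theta(F(X)-R)}<\theta w(z)$.*

*(A3) We have $\ln\mathbb Ee^{\vartheta(f(T)-R)}<\vartheta w(0)$ and $\nu\vartheta R>\mathcal E(0)$.*

*Put*

$$J(z)=\kappa\int_0^zw,\qquad E_*=\inf_{z\ge0}\{\mathcal E(z)+(1-\nu)J(z)\}.$$

*If all classes are singletons, then $E_{si}(R)\ge E_*$. Otherwise, for every $z_1\in(0,H(X|T))$,*

$$E_{si}(R)\ge\min\{E_*,\ J(z_1),\ I(R-z_1)\},$$

*where $I(s)=\sup_{\theta\ge0}\{\theta s-\ln\mathbb Ee^{\theta f(T)}\}$.*

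### A. The code

Fix $\epsilon\in(0,\mathcal E(\infty))$ so small that $\nu\vartheta(R-\epsilon)>\mathcal E(0)$, and that (A2) and (A3) hold with right sides $\theta(w(z)-2\epsilon)$ and $\vartheta(w(0)-2\epsilon)$. Cut the source into blocks of a large fixed length $N$. Below, $K$ denotes constants independent of $\Delta$ and of time.

*Slot* $k$ consists of the bits sent at times $kN+1,\dots,(k+1)N$. Let $B_k$ be the total backlog, in nats, at the end of slot $k$, with $B_0=0$. When block $k$ is complete, the encoder forms two packets. Their lengths are rounded up to whole bits, and the sums below run over block $k$.

1. The *parity packet* has length $\sum_i[f(T_i)-w(B_{k-1}/\Delta)]$, which is positive by (A1). It is a prefix of $\chi_k(T_1^{kN})$, where the table $\chi_k$ assigns a sufficiently long finite bit string to every class sequence. For now, all table bits are independent and fair.
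2. The *clear packet* is the Shannon codeword of the block given its classes. It has length $-\sum_i\ln p(X_i|T_i)$.

Each kind of packet has its own first-in first-out queue. Slot $k$ begins with an $O(\ln N)$-bit header giving the two packet lengths for block $k$. It then carries a fixed payload of $NR'$ nats, taken from the parity queue first, then from the clear queue, and then padded. Take $N$ large enough that $NR'-2\ge N(R-\epsilon)$. The headers let the decoder track both queues. Neither queue length depends on the tables.

Let $d=\lfloor\Delta/N\rfloor-2$. At the end of slot $n$ the decoder outputs block $n-d$, which meets the deadline. Let $n-L_n$ be the last block whose parity packet has fully arrived. Among the class sequences for blocks $1,\dots,n-L_n$ whose table entries begin with the received packets, the decoder picks one maximizing $\prod_i\mu(t_i,Y_i)$. It then reads the clear packet of block $n-d$.

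**Lemma 2.** *For all large $\Delta$ and all $k,n$,*

$$\mathbb E\,e^{\Delta J(B_k/\Delta)}\le K,\qquad \mathbb E\,e^{NL_n\mathcal E(0)/\nu}\le K.$$

*Proof:* See Appendix B.

### B. Proof of Proposition 1

*1) Errors in the classes.* For $j\le n-d$, put $l=n-j+1$. Let $\mathcal A_{j,n}$ be the event that $L_n\ge l$, or that some class sequence first differing from the truth in block $j$ matches packets $j,\dots,n-L_n$ and has at least the true metric. If none of these events occurs, the classes of block $n-d$ are decoded correctly.

Condition on the source sequence. This fixes $L_n$ and $z^*=\max_{j-1\le k\le n}B_k/\Delta$. Take $r,\xi$ from (A1) at $z^*$, and let $i$ run over blocks $j,\dots,n-L_n$. The number of competitors with at least the true metric is at most

$$\prod_i\sum_{t'}\frac{\mu(t',Y_i)^\xi}{\mu(T_i,Y_i)^\xi}.$$

Each matches the packets with probability at most $\exp\{-\sum_i(f(T_i)-w(z^*))\}$. Use $\min(1,s)\le s^r$ as in [2], and average over the $Y_i$. The conditional probability of $\mathcal A_{j,n}$ is then at most $\exp\{-N(l-L_n)\mathcal E(z^*)\}$. This bound is trivially true when $L_n\ge l$. Furthermore,

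$$N(l-L_n)\mathcal E(z^*)\ge NdE_*-(1-\nu)\Delta J(z^*)+N(l-d)\mathcal E(\infty)-NL_n\mathcal E(0).$$

Lemma 2 gives $\mathbb Ee^{\Delta J(z^*)}\le K(l+1)$. Hölder's inequality with weights $1-\nu$ and $\nu$ now yields

$$\Pr(\mathcal A_{j,n})\le K\,l\,e^{-\Delta E_*-N(l-d)\mathcal E(\infty)}.\tag{7}$$

*2) Fixing the tables.* The probability of $\mathcal A_{j,n}$ given the tables depends only on $\chi_j,\dots,\chi_n$. Call the interval $[j,n]$ *bad* if this probability exceeds $e^{\epsilon l}$ times the right side of (7). An interval is bad with probability at most $e^{-\epsilon l}$.

We use the general local lemma [14]. It says that finitely many events can all be avoided if they have weights $x_A\in[0,1)$ with $\Pr(A)\le x_A\prod_{A'}(1-x_{A'})$, where $A'$ runs over the neighbors of $A$ in a dependency graph. Give an interval of length $l$ the weight $e^{-\epsilon l/2}$. It meets at most $l+l'$ intervals of length $l'$. For large $d$,

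$$\prod_{l'>d}(1-e^{-\epsilon l'/2})^{l+l'}\ge e^{-\epsilon l/2}\qquad\text{for all }l>d.$$

So the condition holds for every finite family of intervals. Each table has finitely many possible values, so by compactness some choice of tables has no bad interval. For that choice, summing over $j$ bounds the probability of a class error by $K\Delta e^{-\Delta(E_*-\epsilon)}$, for every $n$.

*3) Late clear packets.* There are no clear packets when all classes are singletons. Otherwise, suppose that the clear packet of block $n-d$ is incomplete after slot $n$. Then the last $d$ slots were filled entirely by the backlog $B_{n-d}$ and by later parity packets. Summing over the $Nd$ symbols of blocks $n-d+1,\dots,n$ gives

$$B_{n-d}+\sum_if(T_i)\ge Nd(R-\epsilon).$$

Hence $B_{n-d}\ge Nd(z_1-\epsilon)$ or $\sum_if(T_i)\ge Nd(R-z_1)$. By Lemma 2 and the Chernoff bound, these events have exponents at least $J(z_1-\epsilon)$ and $I(R-z_1)$. Letting $\epsilon\downarrow0$ completes the proof. ∎

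### C. The upper bounds on the slack in Theorem 1

*Parts (a) and (b).* Use singleton classes, $\mu=v_\rho$, $f=a_\rho+E^u/\rho$, and a constant $w$. By (4), $f$ has mean $R$. Summing (2) over $y$ shows that (A1) holds with equality for $r=\rho$, $\xi=1$ and $\mathcal E=E^u-\rho w$.

Take $\nu=1$ and $\vartheta=\kappa w=2E^u/R$. Since $\vartheta\to0$ and $f$ is bounded, $\ln\mathbb Ee^{\vartheta(f-R)}\le\vartheta^2\sigma^2$ for small $\delta$. So every $w$ with $\vartheta\sigma^2<w<E^u/\rho$ satisfies (A2) and (A3). Proposition 1 gives

$$g(R)\le\rho\vartheta\sigma^2=O(\rho^3\sigma^2).$$

This is the upper bound in (b). Since $g\ge0$, it also proves (a).

*Part (c).* Use the twin classes, put $h=H(X|T)$, and fix $0<\nu<\min(1,h/2)$. By (5), $v_\rho(x|y)=v_\rho(t|y)p(x|t)$. Hence

$$f(t)=a_\rho(x)+\ln p(x|t)+E^u/\rho$$

depends only on the class $t$ of $x$, and $F=a_\rho+E^u/\rho$. With $\mu(t,y)=v_\rho(t|y)$, condition (A1) again holds for $\mathcal E(z)=E^u-\rho w(z)$. Choose

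$$\kappa=\frac{2(1-\nu)}{\sigma^2},\qquad w(z)=\rho^{3/2}\sigma^2\exp\Big\{-\frac{(1-\nu)\kappa}{\rho}\,(h-2\nu-z)^+\Big\}.$$

For small $\rho$, the function $\mathcal E$ is positive by (4). Since $\theta=\kappa w\le2\rho^{3/2}$,

$$\ln\mathbb Ee^{\theta(F-R)}\le\tfrac12\theta^2\sigma^2(1+O(\theta))<\theta w,$$

which is (A2). The variable $f(T)-R$ is bounded and has mean $-h$. So (A3) holds, for small $\rho$, with a constant $\vartheta$ independent of $\rho$.

Because $\rho w'\le(1-\nu)\kappa w$, the function $\mathcal E+(1-\nu)J$ is nondecreasing. Thus $E_*=E^u-\rho w(0)$. Take $z_1=h-\nu$. Then $J(z_1)\ge2\nu(1-\nu)\rho^{3/2}$. Also $R-z_1=\mathbb Ef+\nu$, so $I(R-z_1)$ is bounded away from zero by Hoeffding's lemma. Both quantities exceed $E^u=O(\rho^2)$. Therefore

$$g(R)\le\rho w(0)\le\exp\Big\{-\frac{2(1-\nu)^2(h-2\nu)}{\rho\sigma^2}\Big\}$$

for small $\rho$. Since $\nu$ is arbitrary, this is the upper bound in (c). ∎

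### D. Achievability in Theorem 2

Let the class be the ciphertext, and take $f\equiv R_0$ and $\mu(t,y)=p_S(t\ominus y)$. With $\xi=1/(1+r)$, the left side of (A1) is $E_0(r)$. We may therefore take $\mathcal E(z)=E_S(s(z))$, where $s(z)=R_0-w(z)$.

Fix $H(S)<s_1<s_0<s_*$ and put $\kappa=2(1-\nu)/(m\sigma_U^2)$. Let $s(z)$ start at $s_0$ and follow

$$\frac{d}{dz}E_S(s(z))=-(1-\nu)\kappa\,(R_0-s(z))$$

until it reaches $s_1$, after which it stays constant. It reaches $s_1$ at

$$z_1=\frac{m\sigma_U^2}{2(1-\nu)^2}\int_{s_1}^{s_0}\frac{E_S'(s)}{R_0-s}\,ds.$$

By (6), $z_1<mH_U$ if $\nu$ is small. Condition (A2) holds for large $m$, because its left side is $\frac m2\theta^2\sigma_U^2(1+O(1/m))$. Condition (A3) holds for every large $\vartheta$, because $f<R$.

Here $E_*=E_S(s_0)$, $J(z_1)\ge E_S(s_0)-E_S(s_1)$ and $I(R-z_1)=\infty$. Letting $s_0\uparrow s_*$ and $s_1\downarrow H(S)$ gives $\liminf_mE_{si}\ge E_S(s_*)$. ∎

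## V. Converse

A *scenario* is a piecewise constant pair $(q(u),V(u))$ on $[0,\tau]$, with $\tau>1$, finitely many pieces and positive entries. It describes atypical behavior of the source, with time measured in delays. Its *deficit* and *cost* are

$$\Gamma(u)=\int_0^u[H(q,V)-R],\qquad \Omega(u)=\int_0^uD(q\|p)+\int_{u-1}^uD(V\|W|q).$$

The scenario *overflows* if $\Gamma(\tau-1)>R$. From here on $T$ is the twin class, and $\bar h=\max_u\mathbb E_{q(u)}[-\ln p(X|T)]$.

**Proposition 2.** *Consider an overflowing scenario.*

*(i) At any rate, $E_{si}(R)\le\max_{1\le u\le\tau}\Omega(u)$.*

*(ii) Suppose that $\rho$ is small and every channel in the scenario is a $V_r$ with $\rho/2\le r\le2\rho$. Then for every $\eta\in(0,1)$,*

$$E_{si}(R)\le\max_{1\le u\le\tau}\left\{\Omega(u)-\frac{c_0\rho^2}{\ln(1/\eta)}\big(\Gamma(u)-\bar h-|\mathcal X|\eta\big)^+\right\},$$

*where $c_0>0$ depends only on the source.*

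Holding $(q,V)$ constant for time $1/\alpha$, followed by one unit of $(p,W)$, recovers (1) from (i). Part (ii) says that the cost falls once the deficit exceeds what the twins can absorb.

### A. Proof of Proposition 2

Let $E'$ be the claimed bound. Suppose that for some $\epsilon>0$ and all large $\Delta$, some code has all symbol error probabilities at most $e^{-\Delta(E'+2\epsilon)}$. Let $P$ be the true law. Under $Q$, let the pairs $(X_i,Y_i)$ with $i\le\tau\Delta$ be independent and follow the scenario at $u=i/\Delta$.

Put $\lambda=\Delta^{2/3}$. We say that a statement holds *typically* if it fails with $Q$-probability $o(1/\Delta)$, uniformly in the position $j$ below. By the Azuma–Hoeffding inequality, a sum of $O(\Delta)$ bounded martingale differences is typically $O(\lambda)$. By Markov's inequality, a nonnegative variable of mean at most $1$ is typically at most $e^\lambda$.

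*1) Feed-forward decoders.* Fix $j$ with $n=j+\Delta\le\tau\Delta$. Following [3], replace the decoder by the MAP estimate under $P$ of $X_j$ from $(X_1^{j-1},\mathbf b_n,Y_1^n)$. This does not increase the error probability. Given $X_1^{j-1}$, the old side-information $Y_1^{j-1}$ is independent of everything else, so the estimate need not use it. Its error event $A_j$ is thus determined by

$$\Xi_j=(X_1^j,\mathbf b_n,Y_j^n).$$

Let $C_j$ be the event that none of $A_1,\dots,A_{j-1}$ occurs. Running the earlier estimators on their own outputs defines a function $\psi_j$ with $X_1^{j-1}=\psi_j(\mathbf b_n,Y_1^n)$ on $C_j$.

*2) Splitting the likelihood ratio.* For $j<i\le n$, let $\alpha_i$ and $\beta_i$ be the conditional laws of $X_i$ given $(X_1^{i-1},\mathbf b_n,Y_j^n)$ under $Q$ and $P$. Since $\mathbf b_n$ is a function of $X_1^n$,

$$\ln\frac{Q(\Xi_j)}{P(\Xi_j)}=\ln\frac{Q(X_1^n,Y_j^n)}{P(X_1^n,Y_j^n)}-G,\qquad G=\sum_{i=j+1}^n\ln\frac{\alpha_i(X_i)}{\beta_i(X_i)}.\tag{8}$$

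The first term on the right is typically $\Delta\,\Omega(n/\Delta)+O(\lambda)$.

Write $\mathsf h(\alpha,\beta)=1-\sum_x\sqrt{\alpha(x)\beta(x)}$ and $\mathsf h_i=\mathsf h(\alpha_i,\beta_i)\in[0,1]$. Given $(X_1^{i-1},\mathbf b_n,Y_j^n)$, the $Q$-mean of $\sqrt{\beta_i(X_i)/\alpha_i(X_i)}$ is $1-\mathsf h_i\le e^{-\mathsf h_i}$. So $\exp\{-G/2+\sum_i\mathsf h_i\}$ has mean at most $1$, and typically

$$G\ge2\sum_i\mathsf h_i-2\lambda.\tag{9}$$

Part (i) needs only $G\ge-2\lambda$. The next two steps are for part (ii).

*3) Wrong guesses lower the cost.* Let $\pi_i$ and $\pi_i'$ be the conditional laws of $X_i$ given $(X_1^{i-1},\mathbf b_n,Y_{i+1}^n)$ under $Q$ and $P$. Let $V_r$ be the scenario's channel at time $i$. Both channels are memoryless, so

$$\alpha_i(x)\propto\pi_i(x)V_r(Y_i|x),\qquad\beta_i(x)\propto\pi_i'(x)W(Y_i|x).$$

We have no control over $\pi_i'$. However, it does not depend on $Y_i$, so it cannot cancel the difference between the two channels for every value of $Y_i$. To state this, let $\operatorname{err}(\pi)=1-\max_t\pi(t)$, where $\pi(t)$ is the mass of the twin class $t$.

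**Lemma 3.** *There is $c_1>0$ such that the following holds for all small $r>0$ and all laws $\pi,\pi'$ on $\mathcal X$. If $\alpha^y\propto\pi V_r(y|\cdot)$ and $\beta^y\propto\pi'W(y|\cdot)$, then*

$$\max_y\mathsf h(\alpha^y,\beta^y)\ge c_1r^2\operatorname{err}(\pi).$$

*Proof:* See Appendix C.

Let $v_{\min}>0$ be a lower bound on the entries of $V_r$ for all small $r$. Condition on $X_1^n$ and reveal $Y_n,Y_{n-1},\dots$ in this order. Just before $Y_i$ is revealed, $\pi_i$ and $\pi_i'$ are known, and each value of $Y_i$ has probability at least $v_{\min}$. Just afterwards, $\mathsf h_i$ is known. By Lemma 3 and the martingale bound, typically

$$\sum_i\mathsf h_i\ge\tfrac14v_{\min}c_1\rho^2\sum_i\operatorname{err}(\pi_i)-O(\lambda).$$

Let $\hat t_i$ be a most likely class under $\pi_i$, and let $M$ count the positions $i\in(j,n]$ with $T_i\ne\hat t_i$. Now condition on $\Xi_j$ and reveal $X_{j+1},X_{j+2},\dots$ in this order. Since $\alpha_i\le\pi_i/v_{\min}$, guess $i$ is wrong with conditional probability at most $\operatorname{err}(\pi_i)/v_{\min}$. So typically $M\le\sum_i\operatorname{err}(\pi_i)/v_{\min}+O(\lambda)$. With (9) and $c_0=c_1v_{\min}^2/2$, we obtain that typically

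$$G\ge c_0\rho^2M-O(\lambda).\tag{10}$$

*4) A large deficit forces wrong guesses.* Regard $\hat t_i$ as a function of $(x_1^{i-1},\mathbf b,y_1^n)$, defined arbitrarily on impossible arguments. Put

$$\tilde Q(x_1^n|\mathbf b,y_1^n)=\frac{\mathbf 1\{x_1^{j-1}=\psi_j(\mathbf b,y_1^n)\}}{|\mathcal X|}\prod_{i=j+1}^n\frac{\eta^{\mathbf 1\{t_i\ne\hat t_i\}}}{1+|\mathcal X|\eta}\,p(x_i|t_i).$$

This sums to at most $1$ over $x_1^n$, and there are at most $e^{nR}$ strings $\mathbf b$. Hence

$$\mathbb E_Q\left[\frac{e^{-nR}\,\tilde Q(X_1^n|\mathbf b_n,Y_1^n)}{Q(X_1^n|Y_1^n)}\right]\le1.$$

So typically, if $C_j$ occurs,

$$-\ln Q(X_1^n|Y_1^n)-nR\le M\ln\frac1\eta+\Delta|\mathcal X|\eta-\sum_{i=j+1}^n\ln p(X_i|T_i)+O(\lambda).$$

Typically the left side is $\Delta\Gamma(n/\Delta)+O(\lambda)$, and $-\sum_i\ln p(X_i|T_i)\le\Delta\bar h+O(\lambda)$. Since $M\ge0$, it follows that typically, on $C_j$,

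$$M\ln(1/\eta)\ge\Delta\big(\Gamma(n/\Delta)-\bar h-|\mathcal X|\eta\big)^+-O(\lambda).\tag{11}$$

*5) Change of measure.* In both parts, (8)–(11) show that typically $Q(\Xi_j)\le e^{\Delta(E'+\epsilon)}P(\Xi_j)$ on $C_j$. Since $A_j$ is determined by $\Xi_j$,

$$Q(A_j\cap C_j)\le o(1/\Delta)+e^{\Delta(E'+\epsilon)}P(A_j)=o(1/\Delta).$$

Sum over $j\le j_0=\lfloor\tau\Delta\rfloor-\Delta$. With $Q$-probability tending to one there is no first error, and $X_1^{j_0}$ is recovered from the side-information and at most $\tau\Delta R$ nats.

For each side-information sequence, at most $e^{\tau\Delta R}$ source sequences are recovered correctly. Typically, the true one has conditional probability at most

$$\exp\{-\Delta[\Gamma(\tau-1)+(\tau-1)R]+O(\lambda)\}.$$

Since $\Gamma(\tau-1)>R$, the probability of correct recovery tends to zero. This is a contradiction. ∎

### B. The lower bounds on the slack in Theorem 1

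Assume $\sigma>0$. The scenario is built from stages in which the deficit grows although the channel divergence stays below $E^u$.

**Lemma 4.** *For small $\rho$ and $0<w\le\rho^2\sigma^2$, there are $q=p+O(\rho^2)$ and $r\in[\rho/2,2\rho]$ such that, uniformly in $w$,*

$$D(V_r\|W|q)=E^u-\rho w,\qquad D(q\|p)=(1+O(\rho))\frac{2w^2}{\sigma^2},\qquad H(q,V_r)-R=(1+O(\rho))\,w.$$

*Proof:* See Appendix D.

Fix $\nu\in(0,1]$ and put

$$\gamma=\frac{\nu\rho\sigma^2}{2(1+\nu)^3},\qquad w_k=w_1(1+\nu)^{k-1}\quad(1\le k\le\bar k),$$

where $\bar k$ and $w_{\bar k}\le\rho^2\sigma^2$ are chosen below. Stage $k$ uses Lemma 4 with $w=w_k$ and lasts for time $\gamma/w_k$, which exceeds $1$. It adds $(1+O(\rho))\gamma$ to the deficit and $(1+O(\rho))\nu\rho w_k/(1+\nu)^3$ to $\int D(q\|p)$.

A final stage uses $(p,V_r)$, with $r>\rho$ chosen so that $D(V_r\|W|p)=E^u+\rho w_{\bar k}$. Then $H(p,V_r)>R$, and we run this stage long enough for the scenario to overflow.

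Consider a window $[u-1,u]$ that starts in stage $k$ and ends before the final stage. It ends by stage $k+1$, and $\sum_{k'\le k+1}w_{k'}\le w_k(1+\nu)^2/\nu$. So for small $\rho$,

$$\Omega(u)\le\frac{(1+O(\rho))\rho w_k}{1+\nu}+E^u-\rho w_k\le E^u-\frac{\nu\rho w_1}3.$$

Every later window has $\Omega(u)\le E^u+2\rho w_{\bar k}$ and $\Gamma(u)\ge(1-O(\rho))\bar k\gamma$. Proposition 2(ii) therefore gives $g(R)\ge\nu\rho w_1/3$, provided that

$$\frac{c_0\rho^2}{\ln(1/\eta)}\big((1-O(\rho))\bar k\gamma-\bar h-|\mathcal X|\eta\big)\ge3\rho w_{\bar k}.\tag{12}$$

*Part (b).* Without twins, $\bar h=0$. Take $\nu=1$, $\bar k=1$ and $\eta=\gamma/(4|\mathcal X|)$. Since $\sigma^2$ is at least a power of $\rho$, we have $\ln(1/\eta)=O(\ln(1/\rho))$. So (12) holds when $w_1$ is a small constant times $\rho^2\sigma^2/\ln(1/\rho)$. This gives the lower bound in (b).

*Part (c).* Here $\bar h=h+O(\rho^2)$, with $h=H(X|T)$. Take

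$$\bar k=\lceil(h+3\nu)/\gamma\rceil,\qquad\eta=\nu/|\mathcal X|,\qquad w_{\bar k}=\rho^2\sigma^2.$$

For fixed $\nu$, the left side of (12) is at least a positive constant times $\rho^2$, and the right side is $O(\rho^3)$. So (12) holds for small $\rho$. Since $w_1\ge w_{\bar k}e^{-\nu(\bar k-1)}$,

$$g(R)\ge\frac{\nu\rho^3\sigma^2}{3}\exp\Big\{-\frac{2(1+\nu)^3(h+3\nu)}{\rho\sigma^2}\Big\}.$$

The logarithm of the prefactor is $o(1/(\rho\sigma^2))$, and $\nu$ is arbitrary. This completes the proof of Theorem 1. ∎

In part (c), the first stage alone lasts for a number of delays that is exponential in $1/(\rho\sigma^2)$. During that time the source is only very slightly atypical.

### C. The converse in Theorem 2

We use the standard expansion, attained by a tilted law with full support,

$$\min_{q:\,H(q)\ge H_U+e}D(q\|p_U)=(1+o(1))\frac{e^2}{2\sigma_U^2}\qquad(e\downarrow0).\tag{13}$$

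Fix $s_0\in(s_*,R_0)$. By (6), there are points $s_0>s_1>\dots>s_{\bar k}=H(S)$ such that, with $w_k=R_0-s_k$,

$$\Sigma:=\sum_{k=1}^{\bar k}\frac{E_S(s_{k-1})-E_S(s_k)}{w_k}>\kappa_U.$$

In stage $k$, keep the key uniform and all components independent. Give the plaintext a law of entropy $s_k$ and divergence $E_S(s_k)$. Give each clear symbol the law from (13) with $e=2w_k/m$. Then

$$D(V\|W|q)=E_S(s_k),\qquad H(q,V)=R+w_k,\qquad D(q\|p)=(1+o(1))\frac{2w_k^2}{m\sigma_U^2}.$$

Run stage $k$ until it has added $E_S(s_{k-1})-E_S(s_k)$ to $\int D(q\|p)$. After the last stage, append one unit of $(p,W)$.

We get $\Gamma(\tau-1)=(1+o(1))m\sigma_U^2\Sigma/2$, which exceeds $R$ for large $m$. A window starting in stage $k$ has cost at most

$$[E_S(s_0)-E_S(s_k)+O(1/m)]+E_S(s_k).$$

Proposition 2(i) gives $\limsup_mE_{si}\le E_S(s_0)$. Now let $s_0\downarrow s_*$. ∎

## VI. Conclusions

For strictly positive, dependent sources near the conditional entropy, the Chang–Sahai bound always has the right leading term. It is exact only when $a_\rho$ is constant, so that the encoder has no reason to vary its rate. Otherwise the encoder can be forced to fall behind. It can postpone up to $H(X|T)$ nats per symbol of delay without weakening its parity checks, and this quantity governs the size of the slack.

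Three questions remain. Theorem 1(b) leaves a logarithmic factor, which comes from (11): a few very surprising wrong guesses could account for the whole deficit. The proof of Lemma 3 uses positivity, so sources with zeros, such as those with erasure side-information, are not covered. Finally, Theorem 2 is a limit theorem, and we have no exact formula at a fixed rate for a fixed source in case (b) or (c).

## Appendix A: Proof of Lemma 1

For a positive channel $V$ with posterior $v$ under $p$, let $\Phi(V,r)$ be the channel whose rows are proportional to $W(y|x)v(x|y)^{-r}$. This map is analytic, and $\Phi(V,0)=W$ for all $V$. The implicit function theorem gives an analytic solution of $V_r=\Phi(V_r,r)$. This is (2), with

$$a_r(x)=\frac1r\ln\sum_yW(y|x)v_r(x|y)^{-r}.$$

The singularity at $r=0$ is removable. At $r=0$ we have $\partial_rV_r=W\cdot(\imath-a_0)$. Consequently

$$H(p,V_r)=H(X|Y)+\omega^2r+O(r^2),\qquad D(V_r\|W|q)=r^2\sum_xq(x)d_x(r),\tag{14}$$

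where $d_x$ is analytic and $d_x(0)=\frac12\operatorname{Var}(\imath\mid X=x)$. This determines $\rho$.

Let $v$ be the posterior under $q(x)V(y|x)$. Substituting (2) shows that the middle expression in (3) equals

$$D(V\|V_\rho|q)+\rho\,\mathbb E\,D\big(v(\cdot|Y)\,\|\,v_\rho(\cdot|Y)\big).$$

By the chain rule, the last expectation is at most $D(q\|p)+D(V\|V_\rho|q)$. This proves (3). Taking $(q,V)=(p,V_\rho)$ and using (14) gives the last two equalities of (4). Call their common value $E_v$.

Choosing $q=p$ and $V=V_r$ in (1), with $r\downarrow\rho$ and $\alpha$ small, gives $E^u\le E_v$. Conversely, by (3) and Pinsker's inequality, there is a constant $A$ such that every feasible point of (1) has

$$D(V\|W|q)\ge E_v+\rho\alpha R-2\rho A\sqrt{D(q\|p)}.$$

Completing the square shows that the objective is at least $E_v+\alpha(\rho R-\rho^2A^2)$ for $\alpha\le1$, and at least $\rho R-\rho^2A^2$ for $\alpha\ge1$. Both are at least $E_v$ for small $\rho$, since $R>H(X|Y)>0$. ∎

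## Appendix B: Proof of Lemma 2

Write $z=B_{k-1}/\Delta$. The choice of $R'$ absorbs the rounding of the two packets, so $B_k\le(B_{k-1}+Z_k)^+$, where

$$Z_k=\sum_{i\in\text{block }k}(F(X_i)-R)-N(w(z)-\epsilon).$$

Extend $J$ linearly to negative arguments with slope $\kappa w(0)$, and put $\Psi(B)=e^{\Delta J(B/\Delta)}$. Then $\Psi$ is increasing and $\Psi(B^+)\le\Psi(B)+1$. The increments $Z_k$ are bounded and $J'$ is uniformly continuous. So, uniformly as $\Delta\to\infty$,

$$\Psi(B_{k-1}+Z_k)=\Psi(B_{k-1})\,e^{\kappa w(z)Z_k+o(1)}.$$

By (A2) and the choice of $\epsilon$, the conditional mean of $e^{\kappa w(z)Z_k}$ is at most $e^{-N\kappa w(0)\epsilon}$. Thus $\mathbb E\Psi(B_k)\le\zeta\,\mathbb E\Psi(B_{k-1})+1$ for a fixed $\zeta<1$ and all large $\Delta$. This proves the first bound.

Let $B_k'$ be the backlog of the parity queue alone. This queue has priority, so the same recursion holds with $f(T_i)$ and $w(0)$ in place of $F(X_i)$ and $w(z)$. Using $e^{\vartheta B}$ and (A3) gives $\mathbb Ee^{\vartheta B_k'}\le K$.

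If $L_n\ge k\ge1$, then parity packet $n-k+1$ is incomplete after slot $n$, so $B'_{n-k+1}>(k-1)NR'$. Therefore $\Pr(L_n\ge k)\le Ke^{-\vartheta(k-1)N(R-\epsilon)}$. The second bound follows from $\nu\vartheta(R-\epsilon)>\mathcal E(0)$. ∎

## Appendix C: Proof of Lemma 3

Assume $\operatorname{err}(\pi)>0$. Let $x_1$ be a most likely letter under $\pi$, and let $x_2$ be a most likely letter outside its twin class. Both have mass at least $\operatorname{err}(\pi)/|\mathcal X|$, and $\alpha^y\ge v_{\min}\pi$. Since $\mathsf h(\alpha,\beta)=\frac12\sum_x(\sqrt{\alpha(x)}-\sqrt{\beta(x)})^2$, for every $y$ and $x\in\{x_1,x_2\}$,

$$\left|\sqrt{\frac{\beta^y(x)}{\alpha^y(x)}}-1\right|\le\zeta:=\sqrt{\frac{2|\mathcal X|\max_{y'}\mathsf h(\alpha^{y'},\beta^{y'})}{v_{\min}\operatorname{err}(\pi)}}.$$

It suffices to show that $\zeta$ is at least a constant times $r$. We may assume $\zeta\le1/2$, and then $|\ln(\beta^y(x)/\alpha^y(x))|\le4\zeta$ for these letters.

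For a function $\phi(x,y)$, write

$$[\phi]=\phi(x_1,y_1)-\phi(x_2,y_1)-\phi(x_1,y_2)+\phi(x_2,y_2).$$

This operation removes functions of $x$ alone and of $y$ alone. In particular it removes both priors and the normalizing constants. By (5),

$$[\ln(\beta/\alpha)]=[\ln W]-[\ln V_r]=\frac r{1+r}[\ln W].$$

The rows of $x_1$ and $x_2$ are different probability vectors, so they are not proportional. Hence some $y_1,y_2$ give $|[\ln W]|\ge d_0$, where $d_0>0$ depends only on $W$. It follows that $16\zeta\ge d_0r/2$. ∎

## Appendix D: Proof of Lemma 4

Write $a=a_\rho$ and $\bar a=\mathbb E_pa$, and set

$$q(x)=p(x)\Big(1+\frac{2w}{\sigma^2}(a(x)-\bar a)\Big).$$

Since $|a(x)-\bar a|\le\sigma/\sqrt{p(x)}$, we have $q-p=O(w/\sigma)=O(\rho^2)$. Also $\mathbb E_qa=\bar a+2w$. A second-order expansion gives the stated value of $D(q\|p)$, which is $O(\rho^2w)$.

By (14), $D(V_\rho\|W|q)=E^u+O(\rho^2w/\sigma)$, and the derivative of $D(V_r\|W|q)$ in $r$ is at least a positive constant times $\rho$ on $[\rho/2,2\rho]$. So the value $E^u-\rho w$ is attained at some $r$ with

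$$|r-\rho|=O(w+\rho w/\sigma)=O(\rho^2).$$

Then $D(V_r\|V_\rho|q)=O(w^2+\rho^2w^2/\sigma^2)=O(\rho^2w)$. Dividing (3) by $\rho$ and using (4) gives

$$H(q,V_r)=\bar a+2w+\frac{E^u-\rho w}{\rho}-O(\rho w)=R+w-O(\rho w).\qquad∎$$

## Appendix E: The Chang–Sahai bound in Theorem 2

Take a feasible point of (1). Let $s$ be the entropy of its plaintext marginal, and let $\bar q$ be the average of the marginals of its clear symbols. Subadditivity of entropy gives $H(q,V)\le mH(\bar q)+s$, so

$$H(\bar q)-H_U\ge\alpha H_U+(R_0-s)/m.\tag{15}$$

The true law is a product in the coordinates $(U_1,\dots,U_m,S,Y)$. Hence

$$D(q\|p)\ge mD(\bar q\|p_U),\qquad D(q\|p)+D(V\|W|q)\ge mD(\bar q\|p_U)+E_S(s).$$

If $\alpha\ge1$, then (15) keeps $\alpha$ bounded and $\bar q$ away from $p_U$, so the objective tends to infinity with $m$.

If $\alpha\le1$, the objective is at least $mD(\bar q\|p_U)/\alpha+E_S(s)$. For $s\ge R_0$ this is at least $E_S(R_0)$. For $s<R_0$, a bounded objective forces $\bar q\to p_U$, so (13) applies. The square of the right side of (15) is at least $4\alpha H_U(R_0-s)/m$. The objective is therefore at least $E_S(s)+(1-o(1))\kappa_U(R_0-s)$. Values $s<H(S)$ do no better than $s=H(S)$.

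Product laws from (13), with $\alpha=(R_0-s)/(mH_U)$, attain this expression asymptotically for each $s\in[H(S),R_0)$. This proves the formula for $\lim_mE^u$.

Finally, $E_S(s)+\kappa_U(R_0-s)>E_S(s_*)$ is clear for $s\ge s_*$. For $s<s_*$, (6) gives

$$E_S(s_*)-E_S(s)<(R_0-s)\int_s^{s_*}\frac{E_S'(s')}{R_0-s'}\,ds'\le\kappa_U(R_0-s).$$

The minimum over $[H(S),R_0]$ is attained, so the inequality in Theorem 2 is strict. ∎

## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[2] R. G. Gallager, "Source coding with side information and universal coding," MIT Tech. Rep. LIDS-P-937, 1976.

[3] C. Chang and A. Sahai, "The price of ignorance: The impact of side-information on delay for lossless source-coding," arXiv:0712.0873, 2007.

[4] M. S. Pinsker, "Bounds on the probability and of the number of correctable errors for nonblock codes," *Probl. Peredachi Inf.*, vol. 3, 1967.

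[5] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] M. Johnson, P. Ishwar, V. Prabhakaran, D. Schonberg and K. Ramchandran, "On compressing encrypted data," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[7] C. Chang, S. C. Draper and A. Sahai, "Lossless coding for distributed streaming sources," arXiv:cs/0610144, 2006.

[8] J. Chen, D.-k. He, A. Jagmohan and L. A. Lastras-Montaño, "On the reliability function of variable-rate Slepian-Wolf coding," arXiv:1505.01137, 2015.

[9] N. Weinberger and N. Merhav, "Optimum trade-offs between the error exponent and the excess-rate exponent of variable-rate Slepian-Wolf coding," arXiv:1401.0892, 2014.

[10] H. Palaiyanur and A. Sahai, "Sequential decoding for lossless streaming source coding with side information," arXiv:cs/0703120, 2007.

[11] L. Zhou, V. Y. F. Tan and M. Motani, "Achievable moderate deviations asymptotics for streaming compression of correlated sources," arXiv:1604.07151, 2016.

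[12] F. Jelinek, "Buffer overflow in variable length coding of fixed rate sources," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[13] D. N. C. Tse, R. G. Gallager and J. N. Tsitsiklis, "Optimal buffer control for variable-rate lossy compression," in *Proc. 31st Allerton Conf.*, 1993.

[14] N. Alon and J. H. Spencer, *The Probabilistic Method*, Wiley, Lemma 5.1.1.
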